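# A Constant Factor Dichotomy for Classification Problems with Padded Label Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric labeling has a constant factor approximation algorithm for uniform metrics, for lines and, as Gupta and Tardos showed, for the truncated linear metric. We determine exactly which families of *padded* label metrics allow a constant factor. Padded families include subsets of a fixed-dimensional normed space, trees, planar metrics, and their truncations.

If such a family embeds into random linear orders with bounded stretch, then it embeds into random hierarchies of lines and uniform metrics, and the standard linear program can be rounded within a constant factor. Otherwise the family contains a geometric obstruction that we call a comb. Its integrality gap is then unbounded, and under the Unique Games Conjecture no constant factor is possible. The main step is a Ramsey-theoretic lower bound for combs, which holds in every metric.

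## 1 Introduction

Gupta and Tardos [7] gave a 4-approximation algorithm for metric labeling with the truncated linear metric $\min\{M,|i-j|\}$. It grew out of the observation that this metric is close to a random tree built from a uniform metric and several lines. Which other label metrics allow a constant factor, and does any of them do so for a different reason? We answer both questions for padded metrics.

**The Labeling Problem and Its Relaxation.** Let $(L,d)$ be a finite metric space of labels. An instance has a set $P$ of objects, assignment costs $c(p,i)\ge0$, and edges $e=\{p,q\}$ of weight $w_e\geq 0$. We seek $f:P\to L$ minimizing
$$Q(f)=\sum_p c(p,f(p))+\sum_{e=\{p,q\}}w_e\,d(f(p),f(q)).$$
The *earthmover relaxation* [4] gives each object a distribution $\mu_p$ on $L$ and minimizes
$$\sum_{p,i}c(p,i)\mu_p(i)+\sum_{e=\{p,q\}} w_eW(\mu_p,\mu_q),$$
where $W$ is the transportation distance under $d$. Let $\mathrm{gap}(d)$ be its worst integrality gap over all instances with label metric $d$.

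**Orders, Combs and Padded Metrics.** Given a linear order on $L$, let $[i,j]$ be the set of labels from $i$ to $j$ inclusive. Let $\mathrm{ord}(d)$ be the least $\omega$ for which some random order satisfies
$$\mathbb E\,\mathrm{diam}[i,j]\le\omega\, d(i,j)\qquad\text{for all } i,j\in L.$$
Uniform, linear and truncated linear metrics have $\mathrm{ord}(d)=1$.

The obstruction to such an order will be a nearly straight path with labels beside it at many scales. A *scale* is an integer power of 2. A *path* is a sequence of labels $q_0,\dots,q_m$, and its length is $D=\sum d(q_{i-1},q_i)$. Traverse it at unit speed, and let $\gamma(u)$ be the last vertex reached by time $u\in[0,D]$.

Put $\Lambda=2^{26}$ and let $0<\delta<1$. A *tooth* of scale $t$ at a point $u\in[t/\delta,D-t/\delta]$ is a label $v$ such that
$$d(v,q_i)\ge t\ \text{ for all } i,\qquad d(v,\gamma(u))\le\Lambda t,\tag{1.1}$$
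where we also require the path to be straight around $u$:
$$\big|\,d(\gamma(u'),\gamma(u''))-|u'-u''|\,\big|\le\delta\,(t+|u'-u|+|u''-u|)\quad\text{for all }u',u''\in[0,D].\tag{1.2}$$
The path is a *$(\delta,K)$-comb* if every $u$ outside a set of measure at most $\delta D$ has teeth of $K$ different scales.

A metric is *$\beta$-padded* if for every $r>0$ it has a random partition into parts of diameter at most $r$, in which each ball $B(x,r/\beta)$ lies in one part with probability at least $1/2$. Doubling metrics [6] and metrics of graphs excluding a fixed minor [11] are $O(1)$-padded. Applying a nondecreasing concave function to all distances preserves $\beta$. The class therefore includes robust metrics on intensities, colors and motion vectors.

**Previous Results.** Kleinberg and Tardos [12] introduced the problem and gave a 2-approximation for uniform metrics. Combined with the tree embedding of [5], their method gives $O(\log|L|)$ in general. Chekuri, Khanna, Naor and Zosin [4] showed that the relaxation is exact on lines and has gap at most $2+\sqrt2$ on truncated linear metrics. Karloff, Khot, Mehta and Rabani [10] constructed metrics with gap $\Omega(\log|L|)$.

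We use the following theorem of Manokaran, Naor, Raghavendra and Schwartz [15]. Assuming the Unique Games Conjecture, for every fixed metric $d$ and every $C<\mathrm{gap}(d)$, it is NP-hard to approximate labeling over $d$ within a factor $C$. (A proof of the conjecture is announced in [17].) This identifies the best ratio with the gap, but does not say when the gap is bounded.

The closest geometric work is by Li and Anantharam [13]. They study roundings that preserve every $\mu_p$ exactly, and determine which powers of Euclidean distance allow a finite loss. Lower bounds of that kind do not bound the gap, because an approximation algorithm may discard most of each $\mu_p$.

**Our Results.**

**Theorem 1.1**

*(a) Every finite metric has $\mathrm{gap}(d)=O(\mathrm{ord}(d))$.*

*(b) For all $\beta,\delta,K$ there is an $F$ such that every $\beta$-padded metric with no $(\delta,K)$-comb has $\mathrm{ord}(d)\le F$.*

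*(c) For every $C$ there are $\delta,K$ such that every metric containing a $(\delta,K)$-comb has $\mathrm{gap}(d)>C$.*

The three parts form a cycle of implications. Together with [15] and the algorithms of Sections 2 and 3, they give the dichotomy.

**Corollary 1.2** *Fix $\beta$. For a family of $\beta$-padded metrics, the following are equivalent:*

1. *$\mathrm{gap}(d)$ is bounded on the family.*
2. *$\mathrm{ord}(d)$ is bounded on the family.*
3. *For some $\delta$ and $K$, no member contains a $(\delta,K)$-comb.*

*If they hold, there is a randomized constant factor approximation algorithm for the whole family. It runs in expected polynomial time, provided the padded partitions can be sampled in polynomial time. If they fail then, under the Unique Games Conjecture, for every $C$ labeling over some member is NP-hard to approximate within $C$.*

The algorithm embeds the labels into a random hierarchy of lines and uniform metrics. So among padded metrics, the construction of Gupta and Tardos, applied recursively, accounts for every bounded gap.

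Very simple metrics contain combs. Take a path on $1,\dots,2^J$, and attach at each $x$ a side path whose length is the largest power of 2 dividing $x$. The main path is a $(\delta,\,J-O(\log(2/\delta)))$-comb, so these trees have unbounded gap. The same holds for the motion metric $\min\{M,\|i-j\|_1\}$ on $\{0,\dots,M\}^2$ as $M$ grows.

Our results are qualitative: Ramsey's theorem makes $K$ enormous in terms of $C$. Padding is used only in part (b), and we leave unpadded families unclassified. Sections 2, 3 and 4 prove parts (a), (b) and (c). Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Approximation with nested metrics and random orders

We define *nested* metrics recursively. A single point is nested. To build a larger one, take a uniform metric (a *star node*) or a subset of the line (a *line node*), with at least two points. Replace each point by a nested metric whose diameter is at most half the distance from that point to its nearest neighbor. Labels in different children keep the distance between the points they replaced.

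**Lemma 2.1** *For a nested metric $T$ there are jointly distributed labels $X_\mu$, one for each distribution $\mu$, such that $X_\mu$ has law $\mu$ and $\mathbb E\,T(X_\mu,X_\nu)\le6W_T(\mu,\nu)$.*

**Proof:** Descend from the root, choosing a child according to the conditional distribution of $\mu$. Each node has its own randomness, shared by all $\mu$. At a line node use a common quantile, which attains the transportation distance on the line. At a star node use the rounding of [12], under which two choices differ with probability at most twice the total variation distance.

By the triangle inequality we may assume that $\nu$ arises from $\mu$ by moving mass $\epsilon$ from $i$ to $j$. The node that separates $i$ from $j$ contributes at most $2\epsilon T(i,j)$. Consider a lower node $V$ containing $i$ or $j$. Its two conditional distributions are within $\epsilon/\max\{\mu(V),\nu(V)\}$ in total variation, so it contributes at most $2\epsilon\,\mathrm{diam}_T V$. These diameters sum to at most $T(i,j)$ on each side. No other node contributes. ■

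Now fix an order $1,\dots,l$ of the labels, and write $D(I)$ for the diameter of an interval $I$. Given positions $g_1<\dots<g_l$, the interval $I=[i,j]$ has *length* $|I|=g_j-g_i$. If $i<j$ it has *slope* $\mathrm{sl}(I)=D(I)/|I|$. The next proof adapts a subdivision due to Meyer [16].

**Lemma 2.2** *For an absolute constant $K_0\ge 1$, there are positions such that $\mathrm{sl}(I)\ge \mathrm{sl}(J)/K_0$ whenever $I\subseteq J$.*

**Proof:** Embed $L$ isometrically in $\ell_\infty$ and join consecutive labels by segments. This extends $D$ to a continuous, monotone, subadditive function on the arcs of a curve. The whole curve is the cell of level 0 and has length 1.

Subdivide a cell $J$ as follows. Cut off an arc of diameter $D(J)/4$ at each end. From the middle, cut off arcs of diameter $D(J)/8$ until the remainder has diameter at most $D(J)/4$. The resulting children $J_1,\dots,J_m$ have diameters in $[D(J)/8,D(J)/4]$. Set
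$$|J_a|=|J|\,\frac{D(J_a)}{D(J)}\,\zeta^{\min\{a-1,\,m-a\}}.$$
These numbers sum to at least $|J|$ for $\zeta=1$ and to at most $|J|$ for $\zeta=1/2$. Choose $\zeta\in[1/2,1]$ to get equality. The lengths define a nonatomic measure of full support on the curve, and hence the positions.

Slope never decreases from a cell to a child. Adjacent cells of one level have diameters within a factor 2 and lengths within a factor 4. For siblings this is immediate. Other adjacent cells inherit both ratios from their parents, since an end child gets exactly a quarter of the diameter and of the length.

For an arc $I$, let $n(I)$ be the first level at which $I$ contains a cell. Then $I$ overlaps at most two cells of level $n(I)-1$. Each such cell $P$ has $D(P)=\Theta(D(I))$ and $|I|=O(|P|)$. Each cell $P'$ of level $n(I)$ overlapping $I$ lies in $I$ or is adjacent to a cell that does. So $D(P')=\Theta(D(I))$ and $|P'|=O(|I|)$.

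Let $I\subseteq J$. If $n(I)=n(J)$, the two diameters are comparable and we are done. Otherwise take $P$ of level $n(I)-1$ overlapping $I$, and let $P'$ be its ancestor at level $n(J)$. Then $\mathrm{sl}(I)=\Omega(\mathrm{sl}(P))$, $\mathrm{sl}(P)\ge \mathrm{sl}(P')$ and $\mathrm{sl}(P')=\Omega(\mathrm{sl}(J))$. ■

The conditions of the lemma are linear in the $g_i$, so suitable positions can be found by linear programming.

**Fact 2.3** *Let $U\ge0$ be a function on an interval $V$ of labels, 1-Lipschitz with respect to the positions. There is a random partition of $V$ into intervals such that, for $i<j$ and $h=g_j-g_i$:*

1. *The part containing a label $x$ has length at most $U(x)/2$.*
2. *The labels $i,j$ are separated with probability at most $8h/U(i)$.*
3. *The values of $U$ at the first labels of the parts meeting $[i,j]$ sum to $O(h+U(i))$.*

**Proof:** Define $\tau$ by $\tau_{p+1}-\tau_p=\min\{1,4(g_{p+1}-g_p)/U(p)\}$. Take the level sets of $\lfloor\tau_p+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. A part $P$ with first label $p$ has $|P|\le (U(p)+|P|)/4$. So $|P|\le U(p)/3$, which gives the first claim.

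If $h\le U(i)/2$ then $\tau_j-\tau_i\le8h/U(i)$, which gives the second. Finally, let $p_a$ be the first label of the $a$th part. Then $\tau$ grows by more than 1 from $p_a$ to $p_{a+2}$, so their positions differ by at least $U(p_a)/8$. Sum this over $a$, bounding the first term and the last two by the Lipschitz property. ■

**Theorem 2.4** *For every order there is a random nested metric $T\ge d$ with $\mathbb E\,T(i,j)=O(D([i,j]))$ for all $i,j$.*

**Proof:** We split intervals recursively by Fact 2.3, alternating two steps until only single labels remain. Write $|I\cup x|$ for the length of the smallest interval containing $I$ and $x$.

*Line step on $V$.* Put $A=2K_0^2\,\mathrm{sl}(V)$ and
$$U(x)=\max_{I\subseteq V}\big(D(I)/A-|I\cup x|\big).$$
Then $0\le U\le|V|/2$, and $D(I)\le A(|I|+U(x))$ whenever $x\in I$. Place consecutive parts $P,P'$ on a line at distance $2D(P)+2D(P')+d(\max P,\min P')$.

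By Fact 2.3, the parts of $i$ and $j$ are at distance $O(A(h+U(i)))$, and their expected distance is $O(Ah)$. The whole line has length at most $K_1D(V)$ for an absolute constant $K_1\ge1$.

Let $P$ be a part with at least two labels, and let $I$ attain $U(x)$ for some $x\in P$. The smallest interval containing $I$ and $P$ has length at most $D(I)/A$, and so has slope at least $A$. Hence $\mathrm{sl}(P)\ge2K_0\,\mathrm{sl}(V)$.

*Star step on $V$.* Put
$$U(x)=\min\{|I\cup x|: I\subseteq V,\ D(I)\ge D(V)/(2K_1)\}.$$
All parts have diameter less than $D(V)/(2K_1)$. Place them at mutual distance $D(V)$. The expected contribution to $T(i,j)$ is $O(hD(V)/(U(i)+h))$. By Lemma 2.2, every interval $V'\subseteq V$ containing $i$ has $\mathrm{sl}(V')=\Omega(D(V)/(U(i)+|V'|))$.

These diameter bounds show that $T$ is nested, and $T\ge d$ by the triangle inequality. Let $V_1\supset\dots\supset V_m$ be the nodes containing both $i$ and $j$, and put $V_{m+1}=[i,j]$. In either step, the expected contribution of $V_a$ given the earlier steps is $O(h\,\mathrm{sl}(V_{a+1}))$, whatever $V_{a+1}$ turns out to be. The slopes of $V_1,\dots,V_m$ at least double every two steps and never exceed $K_0\,\mathrm{sl}([i,j])$. The total is $O(h\,\mathrm{sl}([i,j]))=O(D([i,j]))$. ■

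To prove Theorem 1.1(a), solve the relaxation, sample an order, sample $T$, and apply Lemma 2.1. The expected assignment cost equals that of the relaxation. Using a transportation plan that is optimal for $d$, we get $\mathbb E\,W_T(\mu_p,\mu_q)=O(\mathrm{ord}(d))\,W(\mu_p,\mu_q)$.

## 3 The ordering algorithm

We order the labels by recursive random partitioning. Where the metric looks like a line, we can follow the line and skip scales. Elsewhere we must pay for a partition. When there is no comb, we show that these payments can be made to decrease geometrically. The viewpoint comes from the work of Jones [9] and of Bishop and Jones [2] on flatness and the length of curves.

### 3.1 The discounted metric

Let $\varepsilon=10^{-4}$. Call the pair $(x,t)$ *flat* if for some label $a$ the *chart* $h=d(a,\cdot)-d(a,x)$ has two properties:

- $d(y,z)\le|h(y)-h(z)|+\varepsilon t$ for all $y,z\in B(x,t)$.
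- Every number in $[-t,t]$ is within $\varepsilon t$ of $h(B(x,t))$.

For a scale $t$, let $Z_t$ be the set of $y$ for which $(y,t)$ is not flat. Fix a scale $R\ge\mathrm{diam}\,L$, and for real $s>0$ put
$$b(x,t)=\min\Big\{1,\Big(2-\frac{d(x,Z_t)}{200t}\Big)_+\Big\},\qquad N(x,s)=\Big\lfloor\sum_{\text{scales }t\in[s,R]}b(x,t)\Big\rfloor .$$
Thus $N$ counts the non-flat scales near $x$. It is nonincreasing in $s$ and grows by at most 1 when $s$ is halved. It tends to infinity as $s\to0$, because one-point balls are not flat. Since $b(\cdot,t)$ is $1/(200t)$-Lipschitz,
$$|N(x,s)-N(y,s)|\le\lceil d(x,y)/(100s)\rceil.\tag{3.1}$$

For $\theta<1$ let $\psi(x,s)=s\,\theta^{N(x,s)}$, which increases with $s$. Give a pair $x,y$ at distance $s$ the *weight* $\min\{\psi(x,s),\psi(y,s)\}$. Let $\ell$ be the shortest path metric of these weights.

**Lemma 3.1** *If $L$ has no $(\delta,K)$-comb and $\theta$ is close enough to 1 in terms of $\delta$ and $K$, then for all $x\neq y$,*
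$$\psi(x,d(x,y))/4\le\ell(x,y)\le\psi(x,d(x,y)).$$

**Proof:** Only the first inequality needs proof. Put $\epsilon_1=2^{-30}\delta$ and $\eta=\delta\epsilon_1/44$. Choose an integer $n_0$ large in terms of $\delta$ and $K$, and assume $\theta^{n_0+2}\ge1-\eta$.

Among all paths violating the inequality, take one with the fewest edges. Say it runs from $x$ to $y$, and let $D_0=d(x,y)$. Every vertex before $y$ is at distance less than $D_0$ from $x$, since otherwise a prefix would be a violation. We show that a coarsening of this path is a comb.

*Coarsening.* Let $n=N(x,D_0)+n_0$. For a vertex $p$, let $s(p)$ be the largest scale with $N(p,s(p))\ge n$. Equality holds there, and $s(p)\le\eta D_0$ because $n_0$ is large.

From the current vertex $q$, step to the first later vertex at distance at least $s(q)$. If there is none, make a *leftover* step to $y$. Call the other steps *short* if their length is at most $2s(q)$, and *long* otherwise.

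By minimality, a short step of length $e$ replaces a subpath of weight at least $e\theta^n/4$. In a long step of length $e$, the last original edge has length at least $e/2>s(q)$. By (3.1) its weight is at least $e\theta^{n+2}/2$. If $S$ and $U$ are the total lengths of the short and long steps, we get
$$S+2U\le(1+2\eta)D_0,\qquad S+U\ge(1-\eta)D_0 .$$
So $U\le3\eta D_0$, and the coarse path $\gamma$ has length $D\le(1+3\eta)D_0$.

*Straightness.* Let $h=d(x,\cdot)$, and interpolate it linearly along the steps to a function $\bar h$ on $[0,D]$. Put $f=1-\bar h'$ on short steps and $f=2$ on all others. Then $|1-\bar h'|\le f$ and $\int f\le11\eta D$.

Call $u$ *good* if it is at least $\delta D/4$ from both ends and $f$ has average at most $\epsilon_1$ on every interval containing $u$. By the Hardy–Littlewood maximal inequality, the remaining points have measure at most $\delta D/2+22\eta D/\epsilon_1=\delta D$.

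Fix a good $u$, and let $q=\gamma(u)$. Call a scale $t$ *admissible* if $t\le10^{-4}\delta^2D$ and $N(q,\epsilon_1t)<n-1/\epsilon_1$. By the growth properties of $N$, at least $n_0-O(1/\epsilon_1)\ge K$ admissible scales have $b(q,t)>0$. Fix one of them. The point $u$ lies on a short step, whose length is at most $2s(q)<2\epsilon_1t$.

We claim that for $\rho\ge t$, every step meeting $[u-\rho,u+\rho]$ has length $e\le2\epsilon_1\rho$. If the step is not short, goodness gives $2e\le\epsilon_1(\rho+e)$. Suppose it is short, starts at $q'$, and has $e>2\epsilon_1\rho$. Then $s(q')>\epsilon_1\rho$ and $d(q,q')\le2\rho+2s(q')$. So (3.1) gives $n=N(q',s(q'))\le N(q,\epsilon_1t)+1/\epsilon_1<n$, a contradiction.

Apply the claim with $\rho=t+|u'-u|+|u''-u|$, where $u'\le u''$. Since $h$ is 1-Lipschitz, it follows that
$$d(\gamma(u'),\gamma(u''))\ \text{ and }\ h(\gamma(u''))-h(\gamma(u'))\ \text{ are both within }5\epsilon_1\rho\text{ of }u''-u'.\tag{3.2}$$

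*Teeth.* Since $b(q,t)>0$, there is a non-flat pair $(z,t)$ with $d(q,z)\le400t$. Suppose every label of $B(z,t)$ is within $\varepsilon t/10$ of a vertex of $\gamma$. By (3.2) these vertices have parameters within $403t$ of $u$. For parameters within $405t$ of $u$, the error in (3.2) is at most $\varepsilon t/20$. So $h-h(z)$ has the first property of a chart.

For the second property, let $\gamma(u_1)$ be within $\varepsilon t/10$ of $z$. For $|r|\le t$, the vertex $\gamma(u_1+(1-\varepsilon/2)r)$ lies in $B(z,t)$ and has chart value within $\varepsilon t$ of $r$. Thus $(z,t)$ is flat, a contradiction.

Hence some $v\in B(z,t)$ is farther than $\varepsilon t/10$ from all vertices of $\gamma$. By (3.2), $v$ is a tooth of scale $2^{-17}t$ at $u$. So $\gamma$ is a $(\delta,K)$-comb, contrary to assumption. ■

### 3.2 The partitions

Take $\theta$ as in Lemma 3.1, and also so that $\theta^{11+\log_2\beta}\ge1/2$. Each *round* handles a cluster $V$ together with a scale $r\ge\mathrm{diam}\,V$. It splits $V$ into an ordered list of clusters of smaller scale, which are then ordered recursively. We start with $(L,R)$ and stop at single labels. Put $r'=r/512$.

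Both steps of a round use the sampling method of [12]. We repeat a random trial that produces disjoint sets, and each label joins the first set that contains it. Two labels $i,j$ are separated with probability at most
$$\Pr[\text{a trial takes one of them but does not put them together}]\ /\ \Pr[\text{a trial takes }i].$$
The *price* of a step for $i,j$ is the final value of $\mathrm{diam}[i,j]$ if this step separates them, and zero otherwise.

**The star step.** Fix $o\in V$ and put $a=\psi(o,r)/(2^{12}\beta)$. A trial samples a padded partition $\mathcal P$ of diameter $r'$ and a uniform $\zeta\in(0,1)$. From each part it takes the labels $z\in V$ with $\ell(z,L\setminus\mathcal P(z))>\zeta a$. This use of the distance to the boundary follows [14].

By Lemma 3.1, $z$ is taken whenever its ball $B(z,r'/\beta)$ is uncut. So $i$ and $j$ are separated with probability at most $2\ell(i,j)/a$. Order the resulting sets arbitrarily. The price is at most $r$, and its expectation is
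$$O(\beta)\,d(i,j)\,\theta^{N(i,d(i,j))-N(i,r)}.\tag{3.3}$$

**The line step.** Let $V'$ be a set produced by the star step, and now fix $o\in V'$. Define
$$s(x)=\max\{t-d(x,y)/100:\ t<r\text{ a scale},\ y\in Z_t\}.$$
This function is positive and $1/100$-Lipschitz. The pair $(x,t)$ is flat for every scale with $s(x)<t<r$. If $s(o)>r'$, pass $V'$ on unsplit, with scale $r'$. Assume from now on that $s(o)\le r'$.

Let $Y\subseteq L$ be maximal subject to $d(y,y')>\min\{s(y),s(y')\}/100$ for distinct $y,y'\in Y$. Every label $x$ is within $\min\{s(x),s(y)\}/100$ of some $y\in Y$. Put $Y'=Y\cap B(o,2r')$.

**Lemma 3.2** *The set $Y'$ has an order in which all points between $u$ and $w$ lie in $B(u,2d(u,w))$.*

**Proof:** For $u\in Y\cap B(o,100r')$, take a chart at the scale in $(s(u),2s(u)]$. The points of $Y\cap B(u,s(u))$ have chart values more than $0.009\,s(u)$ apart, which exceeds the error of the chart. So there are $O(1)$ of them. Among any three, the outer two in the chart are strictly the farthest apart.

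Define a graph on $Y\cap B(o,100r')$. Join $u$ and $w$ if $d(u,w)\le\min\{s(u),s(w)\}/3$ and no point of $Y$ is at distance less than $d(u,w)$ from both. A vertex has at most one neighbor on each side in its chart, so all degrees are at most 2.

Let $u,w\in Y$ and $\Delta=d(u,w)$, with $d(o,u)+2\Delta\le100r'$. We claim that a walk inside $B(u,2\Delta)$ joins them.

- If $\Delta\le s(u)/4$, list the points from $u$ to $w$ in the order of the chart at $u$. Consecutive points are adjacent.
- Otherwise the scale in $(4\Delta,8\Delta]$ is flat at $u$. Its chart gives a label within $0.51\Delta$ of both $u$ and $w$, and hence a point of $Y$ within $0.6\Delta$ of both. Apply induction on the distance to the two halves.

So $Y'$ lies in one component, which is a path or a cycle. The walks between points of $Y'$ stay in $B(o,10r')$. Flatness of $(o,16r')$ gives a point of $Y$ at distance between $14r'$ and $17r'$ from $o$, and by the claim it is in the same component. After deleting it, $Y'$ lies on a path. Order $Y'$ along this path. A walk from $u$ to $w$ visits every point between them. ■

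For $y\in Y'$ and $z\in V'$ put
$$\varphi_z(y)=\Big(1-\frac{8\,\ell(z,B(y,s(y)/100))}{\psi(y,s(y)/100)}\Big)_+ .$$
For each $z$, some $y$ has $\varphi_z(y)=1$. By Lemma 3.1, $\varphi_z(y)>0$ implies $d(z,y)<s(y)/50$, so this holds for $O(1)$ points $y$.

A trial picks $y\in Y'$ and $\zeta\in(0,1)$ uniformly, and assigns to $y$ the labels with $\varphi_z(y)>\zeta$. The labels assigned to $y$ form a new cluster, whose scale is the least one that is at least $s(y)/25$. Order these clusters by Lemma 3.2.

By that lemma the price is $O(d(i,j)+s(i))$. If $d(i,j)>s(i)$, the pair is certainly separated, at price $O(d(i,j))$. Otherwise it is separated with probability at most $\sum_y|\varphi_i(y)-\varphi_j(y)|=O(\ell(i,j)/\psi(i,s(i)))$. The expected price is then
$$O(1)\,d(i,j)\,\theta^{N(i,d(i,j))-N(i,s(i))}.\tag{3.4}$$

### 3.3 The analysis

Every round passes a scale $t$ with $b(i,t)=1$. If $V'\ni i$ is left unsplit, the scale attaining $s(o)$ is such a $t$, and it lies in $(r',r)$. Otherwise the scale attaining $s(i)$ is such a $t$. It lies in $[s(i),r)$, and the new cluster of $i$ has scale below $s(i)$.

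So, while $i$ and $j$ stay together, the exponents in (3.3) are nonnegative integers that strictly decrease from round to round. The same is true of the exponents in (3.4). Summing gives
$$\mathbb E\,\mathrm{diam}[i,j]=O\big(\beta/(1-\theta)\big)\,d(i,j),$$
which proves Theorem 1.1(b).

Flatness can be tested by trying every label $a$, and only polynomially many scales occur. With $\theta$ a fixed rational, the order can therefore be sampled in expected polynomial time, given the padded partitions.

## 4 The lower bound for combs

Fix $C\ge1$. We suppose that $L$ contains a $(\delta,K)$-comb $\gamma$ of length $D$ and that $\mathrm{gap}(d)\le C$. For suitable $\delta$ and $K$ we derive a contradiction.

**Fact 4.1** *For any finite set of distributions on $L$ there are jointly distributed labels $X_\mu$ with*
$$\Pr[X_\mu=i]\le C\mu(i),\qquad \mathbb E\,d(X_\mu,X_\nu)\le C\,W(\mu,\nu).\tag{4.1}$$

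**Proof:** Take the distributions as objects. Then (4.1) is a system of linear inequalities in a distribution over labelings. If it is infeasible, Farkas' lemma gives nonnegative costs and weights for which every labeling costs more than $C$ times the fractional solution. ■

The difficulty is that (4.1) lets the rounding ignore almost all of the mass. We therefore build a random hierarchy of clusters along the path, in which a cluster is occasionally *parked* on a tooth. There are so many scales that nearly all mass is parked, so the rounding must often choose a tooth.

When a parked cluster is moved back to the path, a choice that was on its tooth must move to a nearby cluster. Ramsey's theorem shows that this cluster cannot be selected stably while the clusters slide. The argument follows the lower bound for private learning of thresholds by Alon, Livni, Malliaris and Moran [1] (see also [3]). Finally, one small move of mass serves as a step of the slides at all scales at once, so the costs of instability add up.

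### 4.1 The fractional labelings

Sequences of the following kind are known (see [8]). We include a short proof.

**Lemma 4.2** *For all $m\ge m'$ and $\eta>0$ there are an integer $n$ and a random sequence $\sigma_1<\dots<\sigma_m$ in $\{1,\dots,n\}$ such that any two subsequences of length $m'$ have laws within $\eta$ in total variation.*

**Proof:** Let $A,A'$ range over index sets of size $m'$. By the minimax theorem, it suffices to show that for any functions $\phi_{A,A'}$ with values in $[-1,1]$, some increasing $\sigma$ has
$$\sum_{A,A'}\big(\phi_{A,A'}(\sigma_A)-\phi_{A,A'}(\sigma_{A'})\big)\le\eta.$$
Color each $m'$-set by the values of all these functions, finely rounded. The number of colors does not depend on $n$. For large $n$, Ramsey's theorem gives a monochromatic $m$-set. ■

**Parameters.** Put $B=4\ln(8C)$. Choose the following in order, each in terms of the earlier ones:

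- a large $\lambda$, and then a large even $k$;
- $n$ and $\sigma$ from Lemma 4.2, with $m=4k$, $m'=k+2$ and $\eta=1/(k\lambda)$;
- a small $q>0$;
- a large power of two $\Gamma$, a small $\delta$, and a large $K$.

Write $\kappa=\lambda/(kn)$, $q'=q/(n+1)$ and $H=\lceil B/q'\rceil$.

**Levels.** Mark each scale independently with probability $1/2$. Retain the marked scales that have no other mark within a factor $\Gamma$. Each scale is retained with a positive probability depending only on $\Gamma$, independently for scales more than a factor $\Gamma^2$ apart.

Since $K$ is large, some outcome has the following property: every $u$ outside a set of measure $2\delta D$ has teeth of $H$ retained scales. Call such points $u$ *good*. Let $t_1>\dots>t_J$ be the retained scales of teeth, and put $t_{J+1}=t_J/\Gamma$.

A dyadic interval of length $t_j$ is *toothed* if one of its points has a tooth of scale $t_j$. *Keep* it if it lies in fewer than $H$ larger toothed intervals. Every point lies in at most $H$ kept intervals, and every good point lies in exactly $H$.

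A dyadic interval of length $t_j$ is *active* if it is kept or is adjacent to a kept interval of that length. Assign to it one tooth of scale $t_j$ from such a kept interval. The active intervals of all levels have total length at most $3HD$.

**Offsets.** For an increasing $k$-tuple $s$ in $\{1,\dots,n\}$ and $1\le i\le n$, put
$$o_i(s)=\frac\lambda k\Big(2\,|\{a:s_a<i\}|-k+\frac in\Big).$$
Let $\bar o_0(s)<\dots<\bar o_n(s)$ be these $n$ numbers together with $0$, sorted.

From $\sigma$ define $s_a=\sigma_{4a-2}$ and $s'_a=\sigma_{4a}$. These tuples interlace, so
$$|o_i(s)-o_i(s')|\le2\lambda/k,\qquad|\bar o_i(s)-\bar o_i(s')|\le2\lambda/k.\tag{4.2}$$

**The hierarchy.** Take a complete tree with internal levels $1,\dots,J$, in which each internal node has children $0,\dots,n$. Each internal node independently draws a copy of $\sigma$, a uniform *time* $\tau\in[0,1]$, and one of three *modes*. These determine the offsets of its children.

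- *Rest*, with probability $1/2$. Child $i$ has offset $i\kappa$.
- *Slide*, with probability $1/2-q$. Child $i$ has offset $(1-\tau)\bar o_i(s)+\tau\bar o_i(s')$.
- *Park*, with probability $q$. Child $0$ has offset $-2\lambda$, and child $i\ge1$ has offset $(1-\tau)o_i(s)+\tau o_i(s')$.

In every mode the offsets lie in $[-2\lambda,2\lambda]$ and are at least $\kappa$ apart.

The root has a uniform coordinate in $[0,D]$. A child $c$ of a level-$j$ node $w$ has coordinate
$$z_c=z_w+t_j\cdot\mathrm{offset}(c)+\xi_c,$$
where the noises $\xi_c$ are independent and uniform in $[0,t_{j+1}]$. All coordinates in the subtree of $c$ lie within $3\lambda t_{j+1}$ of $z_w+t_j\cdot\mathrm{offset}(c)$.

A level-$j$ node is *active* if its coordinate is in an active interval of length $t_j$. Its tooth is then the tooth of that interval. A node *parks* if it is active and in park mode. A node is *live* if it is not in the subtree of child 0 of a parking node.

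Now label the leaves. The leaves in the subtree of child 0 of a live parking node receive that node's tooth, and are called *parked*. Any other leaf $a$ receives $\gamma(z_a)$, with $z_a$ clamped to $[0,D]$. Let $\mu$ be the distribution of the label of a uniformly random leaf.

Only finitely many distributions have all their probabilities multiples of $(n+1)^{-J}$. Fix a rounding $X$ for all of them as in Fact 4.1, independent of the hierarchy.

### 4.2 The analysis

**Lemma 4.3** *With probability at least $1/2$, $X_\mu$ is the tooth of a live parking node.*

**Proof:** Follow a uniformly random branch from the root to a leaf, and let $x$ be the leaf's coordinate. Each active node on the branch parks the leaf with probability $q'$, independently of the past. So the probability of meeting at least $H/4$ active nodes and remaining unparked is at most $(1-q')^{H/4}\le1/(8C)$.

Given all modes, offsets and noises, $x$ has density at most $1/D$. It is within $3\lambda t_1\le3\lambda\delta D$ of the root's coordinate. So $x$ fails to be a good point with probability $O(\lambda\delta)\le1/(8C)$.

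A good $x$ lies in kept intervals at $H$ levels. If the node of the branch at such a level $j$ is in rest mode, its coordinate is within $t_j$ of $x$, so it is active. By the density bound and Hoeffding's inequality, the probability that $x$ is good but fewer than $H/4$ nodes are active is at most $e^{-H/8}\le1/(8C)$.

Thus the expected unparked mass is at most $1/(2C)$. Teeth are off the path, so the lemma follows from the first part of (4.1). ■

**Fact 4.4** *Let $w$ be a live active node of level $j$ with tooth $v$, and put $t=t_j$. Let $c$ be a child that $w$ does not park.*

1. *The labels in the subtree of $c$ are within $\kappa t/8$ of $\gamma(z_w+t\cdot\mathrm{offset}(c))$.*
2. *They are at distance at least $\kappa t/2$ from the labels of all other leaves.*
3. *The label of every leaf not parked by $w$ is at distance at least $t/2$ from $v$. The distance is at least $\lambda t$ if the leaf is not below $w$.*

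**Proof:** The tooth belongs to a point $u$ with $|u-z_w|\le2t$. Take a leaf that is unparked, or is parked by a node of level greater than $j$. Its label is within $\Lambda t/\Gamma$ of $\gamma(p)$, for some $p$ within $O(\lambda t/\Gamma)$ of its clamped coordinate.

Apply (1.2) at $u$. For parameters within $O(\lambda t)$ of $u$, its error is $O(\lambda\delta t)$. For a leaf not below $w$, the clamped coordinate is at least $\min\{\kappa\Gamma/2,1/\delta\}\,t$ from $u$, and (1.2) preserves this distance up to a factor 2. Since $\Gamma$ is large and $\delta$ is small, these estimates and (1.1) give all three claims for such leaves.

A leaf parked at a level $i\le j$ is at least $t_i\ge t$ from the path, which gives claim 2 for it. If $i<j$, this distance is at least $\Gamma t$, which gives claim 3. If it is parked at level $j$ by another node, its tooth belongs to a point at least $\kappa\Gamma t/2$ from $u$, and (1.2) gives claim 3. ■

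To *sweep* a node $w$, move its time $\tau$ from 0 to 1 while keeping all other random choices fixed. The distribution $\mu$ changes finitely often during a sweep, and $X_\mu$ changes with it.

Condition on $z_w$ and on all choices outside the subtree of $w$, and suppose that $w$ is live and active, with tooth $v$. Let $m_w=(n+1)^{-j}$ be the mass of one of its children. Define two conditional expectations:

- $V^{\rm park}_w$ is the expected number of times $X_\mu$ enters or leaves $v$ during a sweep in park mode.
- $V^{\rm slide}_w$ is the expected number of times $X_\mu$ enters or leaves the label set of some child of $w$ during a sweep in slide mode.

By Fact 4.4, these label sets are disjoint from each other and from the labels of all other leaves.

**Lemma 4.5** *Under this conditioning,*
$$\Pr[X_\mu=v\mid w\text{ is in park mode}]\le2V_w^{\rm park}+V_w^{\rm slide}+O(Cm_w/\lambda).$$

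**Proof:** Use the same random choices for the children and their descendants in both modes. At time 0, the distribution $\mu$ depends on $\sigma$ only through $s$. Call it $P(s)$ in park mode and $S(s)$ in slide mode. At time 1 the distributions are $P(s')$ and $S(s')$.

Let $E(s)$ be the event $X_{P(s)}=v$. The left side of the lemma is at most $\Pr[E(s)]+V^{\rm park}_w$. Let $\iota(s)$ be the index of the child whose label set contains $X_{S(s)}$, if there is one.

We can turn $P(s)$ into $S(s)$ by moving the parked mass to the child with offset 0, and matching the other children with equal offsets. By Fact 4.4 and (1.2), this costs at most $(\Lambda+4)m_wt$. So by (4.1) and Markov's inequality,
$$\Pr\big[E(s)\text{ and }d(X_{S(s)},v)\ge\lambda t/2\big]=O(Cm_w/\lambda).\tag{4.3}$$
If this distance is less than $\lambda t/2$, then $X_{S(s)}$ belongs to a child whose offset has absolute value at most $\lambda/2+\Lambda+3\le 3\lambda/4$. Therefore $s_2\le\iota(s)\le s_{k-1}$. This range is covered by the two sets
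$$G=\bigcup_{a=1}^{k-1}(\sigma_{4a-1},\sigma_{4a+1}],\qquad G'=\bigcup_{a=1}^{k-1}(\sigma_{4a+1},\sigma_{4a+3}].$$

We show that $E(s)$ rarely occurs together with $\iota(s)\in G$. For a fixed tuple $s$ and integers $x<y$, put
$$F(s,x,y)=\Pr[E(s)\text{ and }x<\iota(s)\le y].$$
By (4.1), $0\le F\le Cm_w$. Also,
$$F(s,\sigma_{4a-1},\sigma_{4a+1})=F(s,\sigma_{4a-1},\sigma_{4a})+F(s,\sigma_{4a},\sigma_{4a+1}).$$
In all three terms, the last two arguments lie strictly between $s_a$ and $s_{a+1}$. So the terms are one and the same function applied to three subsequences of $\sigma$ of length $k+2$. By Lemma 4.2 their expectations agree to within $\eta Cm_w$. The identity then forces the expectation of the left side to be at most $2\eta Cm_w$.

Sum over $a$, and repeat the argument for $s'$. As $\eta=1/(k\lambda)$, we get
$$\Pr[E(s),\ \iota(s)\in G]+\Pr[E(s'),\ \iota(s')\in G']\le4Cm_w/\lambda.\tag{4.4}$$

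Finally, suppose that $E(s)$ occurs but none of the events in (4.3) and (4.4) does. Then $\iota(s)\in G'$. Hence either $E(s')$ fails, or $X_{S(s')}$ is not in child $\iota(s)$. These two cases have probability at most $V_w^{\rm park}$ and $V_w^{\rm slide}$ respectively. ■

Set $V_w^{\rm park}=V_w^{\rm slide}=0$ unless $w$ is live and active. The next lemma bounds the sweeps of all nodes together, with no dependence on the number of levels.

**Lemma 4.6**
$$q\sum_w\mathbb E\,V_w^{\rm park}=O(C\lambda^2B/k),\qquad q\sum_w\mathbb E\,V_w^{\rm slide}=O(qnC\lambda B).$$

**Proof:** With the modes fixed, a label changes only when some coordinate crosses a *breakpoint*. For a leaf, the breakpoints are the parameters of the vertices of $\gamma$. For a level-$j$ node, they are the endpoints of the active intervals of length $t_j$.

Take a non-root node $a$ and one of its breakpoints $b$. Sample all modes, sequences, times and noises, and translate the whole hierarchy so that $z_a=b$. Because of the noises, almost surely no other coordinate is at a breakpoint. Let $\mu^-$ and $\mu^+$ be the distributions with $z_a$ just below and just above $b$. Let $X^-$ and $X^+$ be their roundings. For a nonnegative function $\Phi$ of this experiment, define
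$$\mathcal E_a[\Phi]=\frac1D\sum_b\mathbb E\,\Phi .$$

*The total cost of crossings.* When a leaf crosses a breakpoint, at most its own mass moves, along one step of $\gamma$. So the leaves contribute at most 1 to $\sum_a\mathcal E_a[W(\mu^-,\mu^+)]$.

A crossing by a level-$j$ node $a$ matters only in park mode. It then moves mass at most $m_a$ by a distance $O(\lambda t_j)$. The numbers $m_a$ sum to $1/(n+1)$ on each level, and the active intervals have total length at most $3HD$. So the internal nodes contribute $O(\lambda q'H)=O(\lambda B)$. By (4.1),
$$\sum_a\mathcal E_a[d(X^-,X^+)]=O(C\lambda B).\tag{4.5}$$

*Sweeps as crossings.* In a sweep of a level-$j$ node $w$, only the coordinates strictly below $w$ move. By (4.2), each has constant speed at most $2\lambda t_j/k$.

Fix all random choices except the root's coordinate and the time of $w$. Then $z_a$ equals $b$ at time $\tau$ for exactly one value of the root's coordinate. That value is an affine function of $\tau$, whose slope has absolute value at most $2\lambda t_j/k$. The root's coordinate has density at most $1/D$. Changing variables from it to $\tau$ gives
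$$\mathbb E\sum_{\text{crossings in the sweep of }w}\Phi\ \le\ \frac{2\lambda t_j}{k}\sum_{a\text{ strictly below }w}\mathcal E_a[\Phi].\tag{4.6}$$
In particular, crossings almost surely occur one at a time.

*Adding the levels.* Let $\Phi_w^{\rm park}$ indicate that $w$ is live, active and in park mode, and that exactly one of $X^-,X^+$ is its tooth. Let $\Phi_w^{\rm slide}$ indicate that $w$ is live, active and in slide mode, and that the crossing takes $X$ into or out of one of its children.

Fix a crossing by $a$, and let $w$ be its ancestor at level $j$. The proof of Fact 4.4 applies equally when one label is taken from $\mu^-$ and the other from $\mu^+$. So $\Phi_w^{\rm park}=1$ implies $d(X^-,X^+)\ge t_j/2$, and $\Phi^{\rm slide}_w=1$ implies $d(X^-,X^+)\ge\kappa t_j/2$.

There is at most one ancestor per level, and the $t_j$ decrease geometrically. Summing over the ancestors of $a$,
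$$\sum_wt_j\Phi_w^{\rm park}\le4\,d(X^-,X^+),\qquad\sum_wt_j\Phi_w^{\rm slide}\le\frac4\kappa\,d(X^-,X^+).$$

For these two functions, the left side of (4.6) equals $q\,\mathbb EV_w^{\rm park}$ and $(1/2-q)\,\mathbb EV_w^{\rm slide}$ respectively. Sum (4.6) over $w$, apply (4.5), and use $\lambda/(k\kappa)=n$. ■

**Proof of Theorem 1.1(c):** Every coordinate has density at most $1/D$, so
$$q\sum_wm_w\Pr[w\text{ is active}]\le3q'H=O(B).$$
A node is in park mode with probability $q$, independently of being live and active. Multiply Lemma 4.5 by $q$, take expectations, and sum over $w$. Lemmas 4.3 and 4.6 then give
$$\frac12\ \le\ O\Big(\frac{CB}{\lambda}\Big)+O\Big(\frac{C\lambda^2B}{k}\Big)+O(qnC\lambda B).$$
We chose $\lambda$ after $C$ and $B$, then $k$ after $\lambda$, and $q$ after $n$. So each term can be made less than $1/6$, which is a contradiction. ■

## References

[1] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

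[2] C. Bishop and P. Jones. Wiggly sets and limit sets. *Ark. Mat.* 35, 1997.

[3] M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[4] C. Chekuri, S. Khanna, J. Naor and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math.* 18, 2004.

[5] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.

[6] A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.

[7] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. *STOC*, 2000.

[8] S. K. Jakobsen, T. B. Sørensen and V. Conitzer. Timeability of extensive-form games. *ITCS*, 2016.

[9] P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

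[10] H. Karloff, S. Khot, A. Mehta and Y. Rabani. On earthmover distance, metric labeling, and 0-extension. *STOC*, 2006.

[11] P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49, 2002.

[13] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[14] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.

[15] R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

[16] D. Meyer. Bounded turning circles are weak-quasicircles. arXiv:1003.5786, 2010.

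[17] OpenAI. The Unique Games Theorem. Preprint, 2026.
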